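# On the Approximability of Kullback–Leibler Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback–Leibler (KL) clustering partitions $m$ distributions into $K$ clusters so as to minimize their total divergence from the cluster centers. It is the problem faced by clustered federated learning when models are categorical and the loss is cross-entropy. For unrestricted inputs, the best polynomial-time ratio known to us is the $O(\log m)$ of Chaudhuri and McGregor (2008), and the best lower bound is APX-hardness. We give a randomized polynomial-time $O(\sqrt{\log m})$-approximation that uses at most $K$ clusters and makes no assumption on the distributions. It parallels an idea in weighted clustered federated learning: represent each client by a model obtained from a limited number of local updates, and solve a weighted Euclidean problem beneath the true objective. We also give a reduction from planted dense subhypergraph detection. If detection is hard at constant arity, no constant ratio is possible. If it remains hard at slowly growing arity, the exponent $1/2$ is optimal.

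## 1 Introduction

Clustering distributions by KL divergence goes back at least to the word clustering of [2]. It now appears in the information bottleneck method [3], text classification [4], channel quantization [5] and clustered federated learning (FL) [6, 7]. In FL, each client has a distribution over labels or tokens, and the server keeps $K$ models. The excess cross-entropy of a client is its KL divergence from the model that it uses.

Euclidean $K$-means has constant-factor approximations. The KL divergence is asymmetric, can be infinite, and has no approximate triangle inequality, so those algorithms do not carry over. Chaudhuri and McGregor [8] showed that running $K$-means on the square roots of the distributions gives ratio $O(\log m)$. Cicalese and Laber [9] proved APX-hardness. To our knowledge, it has remained open whether the logarithm can be improved, and whether it can be replaced by a constant.

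Our approach resembles the WeCFL algorithm of Ma, Long, Zhou, Jiang and Zhang [1], which addresses convergence and not approximation. WeCFL represents a client by the model reached after $Q$ local updates from a shared model. It limits how far these updates move, so that the representations remain clusterable. It then places a weighted Euclidean clustering problem below the learning objective. We show that, with Bayesian local updates, $Q$ controls a quantitative trade-off between fit and clusterability. Balancing the two produces the square root.

This paper makes three contributions.

- We prove that every cluster is served by $e^{O(\sqrt{\log m})}$ early-stopped local models, which can be generated without knowing the cluster.
- We obtain an unconditional $O(\sqrt{\log m})$-approximation. With weights, the ratio is $O(\sqrt{\log N})$, where $N$ is the total weight divided by the smallest weight.
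- Under two explicit average-case assumptions, we exclude constant ratios and ratios $(\log m)^{1/2-\epsilon}$, respectively.

Section 2 reviews earlier work and Section 3 explains the obstacles. Sections 4 and 5 give the problem and the algorithm. Sections 6 and 7 state the upper and lower bounds, which are proved in the Appendix.

## 2 Related Work

### 2.1 Clustering with the KL divergence

**Unrestricted inputs.** Lloyd-type methods for Bregman divergences [4, 10] converge but have no approximation guarantee. The closest result to ours is [8], from which we take the square-root embedding. The ratio $O(\log^2\min\{d,K\})$ of [13], where $d$ is the alphabet size, concerns entropy impurity. That objective adds the entropies of the inputs to ours, so its ratio does not transfer.

**Restricted inputs.** The approximation schemes and seeding guarantees of [11, 12] depend on a positive lower bound on all probabilities. The binary and one-dimensional cases can be solved exactly [5, 14].

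### 2.2 Tools for the analysis

**Upper bound.** Our local model is the Bayesian predictive distribution, whose risk bound is classical [15]. Stopping after a random number of samples also underlies pinning and correlation rounding [16, 17]. Our rounding starts from the filtering method for $K$-median [18, 19] and uses Edmonds' matching polytope [20]. With [1] we share the outline described above, but none of its theorems.

**Lower bound.** The hardness assumption follows the log-density framework [21, 22], in the planted form studied in [23]. Hiding a challenge among identically distributed copies is a known device in average-case reductions; see, for example, [24].

## 3 A Federated Perspective for KL Clustering

In this section all weights are equal and $L\approx\sqrt{\ln m}$. There are four obstacles.

- Challenge 1: Which models are useful to a cluster whose center is unknown?
- Challenge 2: What replaces the triangle inequality?
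- Challenge 3: How can one center do the work of many models?
- Challenge 4: How can the number of clusters be kept at $K$?

For Challenge 1, a fully trained local model can have infinite loss on every other client. We use **early-stopped local models**. In a cluster of radius $\ell$, a model trained for about $Q$ steps has excess loss $O((\ln m)/Q)$ on an $e^{-O(1+Q\ell)}$ fraction of the cluster. Taking $Q\approx L/\ell$ gives loss $O(L\ell)$ on an $e^{-O(L)}$ fraction.

For Challenge 2, we use two quantities: the **Euclidean distance** between square roots, and the **missing mass** on symbols that the center underestimates by a factor $e^{2L}$. The square root of our missing-mass term is Lipschitz in both arguments.

For Challenge 3, we **mix** $e^{O(L)}$ models into a Euclidean center, each with weight $e^{-O(L)}$. This costs $O(L)$ times the Euclidean cost. It adds to the loss from Challenge 1 and does not multiply it.

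For Challenge 4, a client may follow another client whose cost is much smaller. We account for this by raising the **importance weight** of the client being followed. The remaining groups are merged in pairs.

## 4 Problem Formulation

| Component | Notation | Meaning |
|---|---|---|
| Input | $p_i,\ \lambda_i>0$ | Distribution on $[d]$ and weight of client $i\in[m]$ |
| | $\Lambda,\ N$ | $\Lambda=\sum_i\lambda_i$ and $N=\Lambda/\min_i\lambda_i\ge m$ |
| | $u_i$ | Coordinatewise square root of $p_i$ |
| | $\delta$ | Smallest nonzero Euclidean distance among the $u_i$ |
| Parameters | $L,\ T$ | $L=2+\sqrt{\ln N}$ and $T=e^L$ |
| | $\gamma,\ \Gamma,\ M,\ A$ | $\gamma=4LT^2$, $\Gamma=2\gamma$, $M=201\Gamma$, $A=T+2M$ |
| | $J,\ \beta$ | $J=(\log_2N+2)(8T\ln m+1)$ and $\beta=100\ln(20m)$ |
| | $\mathcal S$ | The *scales*: powers of two in $[\delta^2/(4N),\,4\ln N]$ |

All of $T,\gamma,\Gamma,M,A,J,\beta$ are at most $e^{O(L)}$. Every $O(\cdot)$ hides an absolute constant.

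The upper-level problem is to choose a partition into at most $K$ clusters $C_k$ that minimizes

$$\mathcal R=\sum_k\sum_{i\in C_k}\lambda_i\,\mathrm{KL}(p_i\|\Omega_k),\qquad \Omega_k=\frac{\sum_{i\in C_k}\lambda_ip_i}{\sum_{i\in C_k}\lambda_i}.$$

Let $\mathcal R^*$ be the minimum. We assume that there are more than $K$ distinct distributions, since otherwise the problem is trivial.

We extend the divergence to nonnegative vectors by $\mathrm{KL}(p\|q)=\sum(p\ln(p/q)-p+q)$. For every $q\ge0$,

$$\sum_{i\in C_k}\lambda_i\mathrm{KL}(p_i\|q)=\sum_{i\in C_k}\lambda_i\big[\mathrm{KL}(p_i\|\Omega_k)+\mathrm{KL}(\Omega_k\|q)\big].\tag{1}$$

Thus the weighted mean is the best center, even among unnormalized vectors.

Inputs are rational and the algorithm is centralized. Polynomial time refers to the input length. Arithmetic, square roots, logarithms, exponentials, and uniform and binomial draws count as elementary operations.

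## 5 Methodology

### 5.1 Local models

For a sequence of symbols $Y=(Y_1,\dots,Y_\tau)$, define

$$q_Y=\frac{\sum_j p_j(Y_1)\cdots p_j(Y_\tau)\,p_j}{\sum_j p_j(Y_1)\cdots p_j(Y_\tau)}.$$

This is the shared model $\frac1m\sum_jp_j$ after $\tau$ Bayesian updates.

At scale $\ell\in\mathcal S$, put $Q=\lceil L/\ell\rceil$. A *local run* of client $i$ draws $\tau$ uniformly from $\{0,\dots,Q-1\}$, draws $Y\sim p_i^{\otimes\tau}$, and returns $q_Y$. Only the symbol counts matter, so $d$ binomial draws suffice to generate the sample even when $Q$ is large.

The *library* $\mathcal Q$ contains the outputs of $\lceil 8T(m+\ln(10|\mathcal S|))\rceil$ independent runs for each client and scale. If $T\ge m$, we instead take $\mathcal Q=\{p_1,\dots,p_m\}$. In both cases the library has polynomial size.

### 5.2 The lower-level problem

A *hub* is a pair $f=(v,r)$ of a nonnegative vector and a radius. Writing $(\cdot)_+$ for the positive part, define for $B\ge0$

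$$\mu(u,v)=\|(u-Tv)_+\|,\qquad \psi_B(u,f)=\|u-v\|^2+r^2+L\,\big(\mu(u,v)-Br\big)_+^2 .$$

A larger radius costs every client more, but excuses more missing mass.

The candidate hubs $f=(v_f,r_f)$ are the pairs $(u_j,\sqrt\ell)$, indexed by $(j,\ell)\in[m]\times\mathcal S$. The lower-level problem opens $K$ hubs and gives each of them $J$ library models. Its linear relaxation is

$$
\begin{aligned}
\text{minimize }\ &\mathcal F=\sum_{i,f,q}\lambda_i\,c_{ifq}\,x_{ifq},\qquad c_{ifq}=\psi_T(u_i,f)+\mathrm{KL}(p_i\|q)/L,\\
\text{subject to }\ &\sum_{f,q}x_{ifq}=1,\qquad \sum_qx_{ifq}\le y_f\le1,\qquad 0\le x_{ifq}\le z_{fq},\\
&\sum_qz_{fq}\le Jy_f,\qquad \sum_fy_f\le K .
\end{aligned}\tag{2}
$$

Variables of infinite cost are fixed at zero. From now on, $(x,y,z)$ is an optimal solution and $\mathcal F$ is its value. A solution within a factor of two would also suffice, so the costs may be rounded to rationals. Put

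$$x_{if}=\sum_qx_{ifq},\qquad a_i=\sum_{f,q}c_{ifq}x_{ifq}>0 .$$

Call a pair $(f,q)$ *good for $i$* if $c_{ifq}\le100a_i$. By Markov's inequality, good pairs carry at least $0.99$ of the $x$-mass of $i$.

### 5.3 The algorithm

**Algorithm 1: KL clustering by local updates**

**Local update step.** Build $\mathcal Q$.

**Relaxation step.** Solve (2). For each candidate $f$, define the enlarged hub $\hat f=(v_f,\hat r_f)$ by

$$\hat r_f^2=r_f^2+\min_j\big(a_j+\|u_j-v_f\|^2\big).$$

**Weighting step.** Set

$$\pi_i=\min\big\{\|u_i-u_j\|^2+L\mu(u_i,u_j)^2:\ \Gamma a_j<a_i\big\},$$

and call a minimizer $j(i)$ the *anchor* of $i$. If no $j$ qualifies, then $\pi_i=\infty$ and $i$ has no anchor. In decreasing order of $a_j$, compute

$$\tilde\lambda_j=\lambda_j+\gamma\sum_{i:\,j(i)=j}\tilde\lambda_i .$$

Call $i$ *active* if $\pi_i>202a_i$.

**Grouping step.**

1. Scan the active clients in increasing order of $a_i$. Client $i$ is *covered* if it puts mass at least $0.01$ on good pairs whose hubs lie in existing bundles. Otherwise it becomes a *leader*. Its *bundle* $F_i$ is a minimal set of unused hubs from its good pairs with $y(F_i)\ge0.98$. Such a set exists, and $y(F_i)\le2$.
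2. Keep each pair $(f,q)$ independently with probability $\min(1,\beta z_{fq})$.
3. Each covered client $i$ selects a kept good pair $(f,q)$ with $f$ in a bundle $F_s$ that existed when $i$ was scanned. It joins the *group* of $s$ and sets $q_i=q$. If there is no such pair, the run fails. Each leader $s$ joins its own group, with $q_s=p_s$.

**Matching step.** For active $i$ and each leader $s$, put

$$G_i(f)=\min\{\pi_i,\psi_A(u_i,\hat f)\},\qquad \Psi_s(f)=\sum_{i\text{ in the group of }s}\tilde\lambda_iG_i(f).$$

Give a pair of leaders $\{s,s'\}$ the cost $\min_f(\Psi_s(f)+\Psi_{s'}(f))$. If there are $K'$ leaders, find a cheapest matching with $(K'-K)_+$ edges. Each matched pair and each unmatched leader opens one cluster. The hub of that cluster is $\hat f$, where $f$ minimizes the sum of $\Psi_s(f)$ over its leaders.

**Assignment step.** Scan all clients in increasing order of $a_i$. An active client whose leader has hub $\hat f$ joins that leader's cluster if $\psi_A(u_i,\hat f)\le\pi_i$. It is then called a *resident*. Every other client has an anchor and joins its anchor's cluster.

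**Aggregation step.** Output the nonempty clusters and their weighted means.

## 6 Approximation Analysis

### 6.1 Analysis of the local models

**Definition 6.1** (Clusterability). A set $U$ of clients is *$\ell$-clusterable* if some distribution $\Omega$ has $\mathrm{KL}(p_i\|\Omega)\le\ell$ for all $i\in U$. A model $q$ *fits* $i$ at scale $\ell$ if $\mathrm{KL}(p_i\|q)\le2L\ell$.

**Theorem 6.2** (Few local models suffice). With probability at least $0.9$, the following holds for every $\ell\in\mathcal S$ and every $\ell$-clusterable set $U$. There are at most $8T\ln m+1$ library models such that each member of $U$ is fitted by one of them at scale $\ell$.

### 6.2 Analysis of $\mathcal F$

If $g$ is the hub of the cluster containing $i$, let $E_i=\psi_A(u_i,g)$ for a resident and $E_i=\psi_0(u_i,g)$ otherwise.

**Theorem 6.3** (Lower-level guarantee). With probability at least $0.8$, Algorithm 1 returns at most $K$ clusters, and:

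1. $\mathcal F\le23\,\mathcal R^*$.
2. Every resident has $\mathrm{KL}(p_i\|q_i)\le100La_i$. The residents of one cluster use at most $J'=24\beta J+2$ distinct models.
3. $\sum_i\lambda_iE_i=O(\mathcal F)$.

### 6.3 Analysis of $\mathcal R$

**Theorem 6.4** (Approximation ratio). Algorithm 1 runs in polynomial time. With probability at least $0.8$, it returns at most $K$ clusters with

$$\mathcal R\le O\big(\sqrt{\log N}\big)\,\mathcal R^* .$$

For equal weights, the ratio is $O(\sqrt{\log m})$.

Repeating the algorithm and keeping the best output makes the failure probability exponentially small.

**Remark 6.5** (The embedding alone is insufficient). Let $K=2$, let $m$ be large and odd, and let $\epsilon=10/\sqrt m$. Take $(m-1)/2$ copies of each of $(\frac12\pm\epsilon,\frac12\mp\epsilon,0)$ and one copy of $(0,0,1)$. Isolating the last client gives $\mathcal R^*\le400$.

For $K$-means on square roots, separating the two large groups costs at most $2$. A partition that puts the last client in a cluster of size at most $m/4$ costs at least $50$. So the optimal Euclidean partition has $\mathcal R\ge\ln(m/4)$, and a better analysis of the reduction in [8] cannot give Theorem 6.4.

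## 7 Hardness Analysis

In one experiment of [1], each cluster holds three classes and each of its clients holds two of them. Our hard instances have the same form, with $t$ classes per cluster and $\nu$ per client.

**Definition 7.1** (Planted dense subhypergraph). Let $t=\lceil d^{1/\nu}\rceil$. The random hypergraph $H_0$ contains each $\nu$-subset of $[d]$ independently with probability $d^{-\nu/2}$. An independent *plant* $P$ chooses a uniform $t$-subset of $[d]$ and contains each of its $\nu$-subsets independently with probability $d^{-2/3}$. The problem $\mathrm{PDS}(\nu)$ is to distinguish $H_0$ from $H_0\cup P$. We call it *hard* if no randomized test running in time $d^{O(\nu)}$ has both error probabilities at most $1/5$ for all large $d$.

**Theorem 7.2** (Reduction). Let $\nu=\nu(d)\ge2000$ satisfy $\nu\ln\nu=o(\ln d)$. Suppose a polynomial-time algorithm achieves ratio $\nu/2000$, with probability at least $0.9$, on equally weighted instances with at most $d^\nu$ clients. Then $\mathrm{PDS}(\nu)$ is not hard.

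**Assumption 7.3** (Constant arity). $\mathrm{PDS}(\nu)$ is hard for every sufficiently large constant $\nu$.

**Assumption 7.4** (Growing arity). $\mathrm{PDS}(\lceil(\ln d)^{1-\epsilon}\rceil)$ is hard for every fixed $\epsilon\in(0,1/2)$.

**Corollary 7.5.** Under Assumption 7.3, KL clustering has no polynomial-time constant-factor approximation. Under Assumption 7.4, it has no polynomial-time $O((\log m)^{1/2-\epsilon})$-approximation for any fixed $\epsilon\in(0,1/2)$.

**Remark 7.6** (Status of the assumptions). Both assumptions are unproved, and we do not derive them from $\mathrm P\ne\mathrm{NP}$. The plant has smaller log-density than the background. For constant arity, this is the regime in which Dhawan, Mao and Wein [23] prove that low-degree tests fail, with slightly different sampling conventions. Assumption 7.4 extends that prediction to growing arity and is not covered by their theorem.

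## 8 Conclusion

Early-stopped local models, combined with a weighted lower-level clustering problem, reduce the ratio for KL clustering from $O(\log m)$ to $O(\sqrt{\log m})$. The exponent is optimal under Assumption 7.4. It remains open to prove the lower bound from a worst-case assumption, and to replace $N$ by $K$ in the upper bound.

## Appendix A Proofs of the Approximation Analysis

### A.1 Proof of Theorem 6.2

**Lemma A.1.** Let $U$ be nonempty and $\ell$-clusterable. For some $j\in U$, a local run of $j$ at scale $\ell$ fits at least $|U|/(8T)$ members of $U$ with probability at least $1/(8T)$.

*Proof.* Let $P_i$ be the law of $Y$ in a local run of $i$. By the chain rule,

$$Q\cdot\mathbb E_{Y\sim P_i}\mathrm{KL}(p_i\|q_Y)=\mathrm{KL}\Big(p_i^{\otimes Q}\,\Big\|\,\frac1m\sum_jp_j^{\otimes Q}\Big)\le\ln m\le L^2 .$$

The expectation is therefore at most $L\ell$. By Markov's inequality, $q_Y$ fits $i$ with probability at least $1/2$.

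Let $\Omega$ witness that $U$ is clusterable, and define $P_\Omega$ like $P_i$ but with samples from $\Omega$. For $i\in U$,

$$\mathrm{KL}(P_i\|P_\Omega)=\frac{Q-1}{2}\,\mathrm{KL}(p_i\|\Omega)\le L/2 .$$

Take $I$ uniform on $U$ and $Y\sim P_I$. By (1) applied to the laws $P_i$, the mutual information of $I$ and $Y$ is at most $L/2$.

The event that $q_Y$ fits $I$ has probability at least $1/2$ under the joint law. Let $b$ be its probability under the product of the marginals. Data processing gives

$$L/2\ge\tfrac12\ln(1/b)-\ln2,$$

so $b\ge1/(4T)$.

Now $b$ is the expected fraction of $U$ fitted by a run of a uniformly chosen member of $U$. Some $j$ attains at least this expectation. A variable in $[0,1]$ with mean at least $1/(4T)$ is at least $1/(8T)$ with probability at least $1/(8T)$. ∎

*Proof of Theorem 6.2.* If $T\ge m$, each client is fitted by its own distribution, and the claim holds.

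Otherwise, fix $\ell$ and $U$. By Lemma A.1, the probability that no library model fits $|U|/(8T)$ members is at most $e^{-m}/(10|\mathcal S|)$. There are at most $2^m|\mathcal S|$ pairs $(\ell,U)$, so with probability at least $0.9$ every pair has such a model.

Subsets of a clusterable set are clusterable. We may therefore remove the fitted clients and repeat. After more than $8T\ln m$ repetitions, no client remains. ∎

### A.2 Proof of Theorem 6.3

Put $\phi(a,b)=2a^2\ln(a/b)-a^2+b^2$, with the usual conventions at zero. Then $\mathrm{KL}(u^2\|v^2)$ is the sum of $\phi$ over the coordinates of $u$ and $v$.

**Lemma A.2.** For $a,b\ge0$,

$$(a-b)^2\le\phi(a,b)\le9\max\{1,\ln(a/b)\}\,(a-b)^2,\tag{3}$$

$$a^2\ln(a/b)\le\phi(a,b)\le2a^2\ln(a/b)\quad\text{if }a\ge eb.\tag{4}$$

Consequently, both $\|u-v\|^2$ and $L\mu(u,v)^2$ are at most $\mathrm{KL}(u^2\|v^2)$. Moreover,

$$\mu(u',v')\le\mu(u,v)+\|u-u'\|+T\|v-v'\|.\tag{5}$$

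*Proof.* The lower bound in (3) follows from $\ln(a/b)\ge1-b/a$. If $a\le2b$, then $\phi\le(a^2-b^2)^2/b^2\le9(a-b)^2$. If $a\ge2b$, then $\phi\le2a^2\ln(a/b)$ and $a\le2(a-b)$. This proves both upper bounds. The lower bound in (4) follows from $\phi\ge a^2(2\ln(a/b)-1)$.

On a coordinate with $a>Tb$, (4) gives $\phi\ge La^2$, which proves the bound on $\mu$. Finally, (5) holds because the positive part is $1$-Lipschitz. ∎

**Lemma A.3.** On the event of Theorem 6.2, $\mathcal F\le23\mathcal R^*$.

*Proof.* Fix an optimal partition, and let $\ell_i$ be the divergence of $p_i$ from its center. The center is at least $p_i/N$ coordinatewise, so $\ell_i\le\ln N$. Some cluster contains two distinct distributions, so Lemma A.2 gives $\mathcal R^*/\Lambda\ge\delta^2/(4N)$.

For a cluster $C$ with center $\Omega$, define

$$\rho=\frac{\sum_{i\in C}\lambda_i\ell_i}{\sum_{i\in C}\lambda_i}+\frac{\mathcal R^*}{\Lambda}.$$

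Choose $j\in C$ with $\ell_j\le\rho$, and a scale $r^2\in[\rho,2\rho)$. Open the hub $f=(u_j,r)$. Since $\|u_j-\sqrt\Omega\|^2\le\rho\le r^2$, (5) gives $(\mu(u_i,u_j)-Tr)_+\le\mu(u_i,\sqrt\Omega)$. By Lemma A.2,

$$\psi_T(u_i,f)\le(2\ell_i+2\rho)+2\rho+\ell_i\qquad(i\in C).$$

Round each $\max(\ell_i,\rho)$ up to a power of two, which lies in $\mathcal S$. Since $\ell_i\le N\rho$, at most $\log_2N+2$ scales occur in $C$. The clients with scale $\ell$ form an $\ell$-clusterable set. Theorem 6.2 thus gives at most $J$ models such that each $i\in C$ has one with $\mathrm{KL}(p_i\|q)/L\le4(\ell_i+\rho)$.

Attach these models to $f$, and do the same for every cluster. This is a feasible integral solution of (2) in which client $i$ pays at most $7\ell_i+8\rho$. Its value is at most $7\mathcal R^*+16\mathcal R^*$. ∎

**Lemma A.4.** For every client $i$ and candidate hub $f$:

(a) $\psi_T(u_i,\hat f)\le2\psi_T(u_i,f)+a_i$.

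(b) If $\Gamma\hat r_f^2<a_i$, then $\pi_i\le2\psi_T(u_i,f)+2a_i$.

For every hub $g=(v,r)$:

(c) If $\|u-u'\|\le Mr$, then $\psi_{B+M}(u',g)\le2\psi_B(u,g)+2\|u-u'\|^2$.

(d) If $i$ has anchor $j$, then $\psi_0(u_i,g)\le2\pi_i+\gamma(\|u_j-v\|^2+r^2)$.

*Proof.* For (a), enlarging $f$ adds at most $a_i+\|u_i-v_f\|^2$ to the squared radius and does not increase the last term of $\psi_T$.

For (b), let $j$ attain the minimum defining $\hat r_f$. Then $\Gamma a_j<a_i$ and $\|u_j-v_f\|\le\hat r_f$. By (5),

$$\mu(u_i,u_j)\le(\mu(u_i,v_f)-Tr_f)_++2T\hat r_f .$$

Hence $\pi_i\le2\psi_T(u_i,f)+(2+8LT^2)\hat r_f^2$, and $2+8LT^2\le2\Gamma$.

For (c), (5) gives $\mu(u',v)-(B+M)r\le\mu(u,v)-Br$. Also $\|u'-v\|^2\le2\|u-v\|^2+2\|u-u'\|^2$.

For (d), (5) gives $\mu(u_i,v)\le\mu(u_i,u_j)+T\|u_j-v\|$. Thus $\psi_0(u_i,g)\le2\pi_i+(2+2LT^2)\|u_j-v\|^2+r^2$. ∎

**Lemma A.5.** With probability at least $0.9$, the grouping step succeeds and every group uses at most $12\beta J+1$ distinct models. When it succeeds, each $i$ in the group of $s$ satisfies

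$$\mathrm{KL}(p_i\|q_i)\le100La_i,\qquad \|u_i-u_s\|^2\le400a_i,\qquad a_s\le a_i\le101\,\Gamma a_s.\tag{6}$$

*Proof.* The pairs available to a covered client have total $z$-value at least $0.01$. The probability that none is kept is at most $e^{-0.01\beta}=1/(20m)$.

The expected number of kept pairs in a bundle is at most $2\beta J$. By the Chernoff bound, this number exceeds $12\beta J$ with probability at most $2^{-12\beta J}\le1/(20m)$. A union bound proves the first claim.

For a leader, (6) is trivial. For a covered client, the first inequality holds because the selected pair $(f,q)$ is good. The scan order gives $a_s\le a_i$. We also have $\psi_T(u_i,f)\le100a_i$ and $\psi_T(u_s,f)\le100a_s$, which give the distance bound. Since $i$ is active, Lemma A.4(b) forces

$$a_i\le\Gamma\hat r_f^2\le\Gamma\big(r_f^2+a_s+\|u_s-v_f\|^2\big)\le101\,\Gamma a_s.\qquad∎$$

The next lemma finds one fractional assignment that suits every member of a group.

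**Lemma A.6.** Each leader $s$ has a probability vector $\xi_s\le y$ on the candidate hubs such that $\xi_s(F_s)\ge0.98$ and

$$\sum_f\xi_{sf}G_i(f)=O(a_i)\quad\text{for every }i\text{ in its group.}$$

*Proof.* Define $D(f)=\psi_{T+M}(u_s,\hat f)$ if $\Gamma\hat r_f^2\ge a_s$, and $D(f)=\infty$ otherwise. For $i$ in the group, put $h_i(f)=\min\{\pi_i,D(f)\}$. We claim that

$$G_i(f)\le2h_i(f)+800a_i,\qquad h_i(f)\le4\psi_T(u_i,f)+802a_i.\tag{7}$$

Suppose $D(f)=\infty$. Then $G_i(f)\le\pi_i=h_i(f)$. Since $\Gamma\hat r_f^2<a_s\le a_i$, Lemma A.4(b) gives the second inequality.

Suppose $D(f)<\infty$. Then (6) gives $\|u_i-u_s\|^2\le40400\,\Gamma^2\hat r_f^2\le M^2\hat r_f^2$. Lemma A.4(c), applied from $u_s$ to $u_i$, gives the first inequality. Applied from $u_i$ to $u_s$ and followed by (a), it gives the second. This proves (7).

Let $\xi^0_f=0.98\,y_f/y(F_s)$ on $F_s$ and zero elsewhere. Since $s$ is active, Lemma A.4(b) and (a) give $D(f)\le201a_s$ on $F_s$. Therefore $\sum_f\xi^0_fh_i(f)\le201a_i$.

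Let $\xi^1$ place mass $0.02$ within the capacities $y-\xi^0$, filling hubs in increasing order of $D$. Each $h_i$ is a nondecreasing function of $D$. So $\xi^1$ minimizes $\sum_f\xi^1_fh_i(f)$ among such vectors, for all $i$ at once.

The vector $(x_{if}-\xi^0_f)_+$ respects these capacities and has mass at least $0.02$. Scaling it down gives a competitor to $\xi^1$, and so

$$\sum_f\xi^1_fh_i(f)\le\sum_fx_{if}h_i(f)\le806a_i .$$

Take $\xi_s=\xi^0+\xi^1$ and apply the first inequality of (7). ∎

**Lemma A.7.** The matching required by Algorithm 1 exists. If $f_s$ is the candidate selected for the cluster of leader $s$, then

$$\sum_s\Psi_s(f_s)\le13\,\Phi,\qquad\text{where }\Phi=\sum_{s,f}\xi_{sf}\Psi_s(f).$$

*Proof.* The unmatched leaders choose their best hubs and pay at most $\Phi$ in total. It remains to find, when $K'>K$, a matching with $K'-K$ edges and cost at most $12\Phi$.

We use Edmonds' theorem [20]. It states that a nonnegative edge vector is a convex combination of matchings if every degree is at most $1$ and every odd vertex set $S$ spans value at most $(|S|-1)/2$. Adjacent vertices of this polytope differ by one alternating path or cycle [20], so their sizes differ by at most one. The polytope therefore remains integral when the total value is fixed at an integer.

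*Splitting the hubs.* Cut the interval $[0,y_f]$ at the values $\xi_{sf}$, and say that $s$ *uses* the pieces below $\xi_{sf}$. Write $y_e$ for the length of piece $e$. Say that $s$ *owns* a piece if it uses it and the hub lies in $F_s$. Each leader uses mass $1$ and owns mass at least $0.98$. Each piece has at most one owner.

For a set $X$ of leaders, let $b_s(X)$ be the mass of the pieces owned by $s$ that have a user outside $X\cup\{s\}$. Choose $X$ to maximize $\sum_{s\in X}(b_s(X)-0.1)$, and write $b_s=b_s(X)$.

- Removing $s$ from $X$ cannot decrease the other terms. Hence $b_s\ge0.1$ for $s\in X$.
- Adding $s$ to $X$ decreases the other terms by at most $0.02$ in total, which bounds the mass that $s$ uses without owning. Hence $b_s\le0.12$ for $s\notin X$.

*A fractional matching.* Let $U_e$ be the set of users of $e$ outside $X$. We create two kinds of edges, adding the values of parallel edges.

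- For $s\in X$ and each piece $e$ counted in $b_s$, join $s$ to one member of $U_e$ with value $y_e/b_s\le10y_e$.
- For each piece $e$, join the members of $U_e$ in a path whose edges have value $y_e$.

Since $\sum_ey_e|U_e|=K'-|X|$ and $\sum_ey_e\le K$, the total value is

$$|X|+\sum_ey_e(|U_e|-1)_+\ge K'-K .$$

Leaders in $X$ have degree $1$ and are pairwise nonadjacent. Any other leader has degree at most $10(0.02)+2(0.02+0.12)=0.48$. An odd set $S$ with $|S|\ge3$ thus spans at most $0.48(|S|-1)$ if it meets $X$, and at most $0.24|S|$ otherwise. So the vector lies in the matching polytope.

Price each edge at the hub from which its piece came. A user of piece $e$ meets edges from that piece of total value at most $12y_e$. The total cost is therefore at most $12\Phi$. Scaling the vector to total value $K'-K$ and using integrality completes the proof. ∎

*Proof of Theorem 6.3.* The events of Theorem 6.2 and Lemma A.5 hold together with probability at least $0.8$. By Lemma A.7, at most $K$ clusters are opened. Part 1 is Lemma A.3. Part 2 follows from Lemma A.5, because the residents of a cluster come from at most two groups.

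For part 3, let $\bar G_i=G_i(f_s)$ if $i$ is in the group of $s$, and let $\bar G_i=\pi_i\le202a_i$ if $i$ is inactive. Lemmas A.6 and A.7 give

$$\sum_i\tilde\lambda_i\bar G_i=O\Big(\sum_i\tilde\lambda_ia_i\Big).$$

By the definition of $\tilde\lambda$, any numbers $\theta_i$ satisfy

$$\sum_i\lambda_i\theta_i=\sum_i\tilde\lambda_i\big(\theta_i-\gamma\theta_{j(i)}\big),\tag{8}$$

where $\theta_{j(i)}=0$ if $i$ has no anchor. Take $\theta=a$. Since $\gamma a_{j(i)}\le a_i/2$, we obtain $\sum_i\tilde\lambda_ia_i\le2\mathcal F$.

A resident has $E_i=\bar G_i$. Every other client has $\bar G_i=\pi_i$ and shares a hub with its anchor, so Lemma A.4(d) gives $E_i\le2\bar G_i+\gamma E_{j(i)}$. Taking $\theta=E$ in (8) yields

$$\sum_i\lambda_iE_i\le2\sum_i\tilde\lambda_i\bar G_i=O(\mathcal F).\qquad∎$$

### A.3 Proof of Theorem 6.4

**Lemma A.8.** On the event of Theorem 6.3, each output cluster $C$ with mean $\Omega$ satisfies

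$$\sum_{i\in C}\lambda_i\mathrm{KL}(p_i\|\Omega)\le O(L)\sum_{i\in C}\lambda_i(E_i+a_i).$$

*Proof.* Let $(v,r)$ be the hub of $C$. Call a resident *near* if $\|u_i-v\|^2+100a_i\le LA^2r^2$. Every member of $C$ that is not a near resident satisfies

$$L\mu(u_i,v)^2\le2E_i+200a_i.\tag{9}$$

For a nonresident, this is immediate from $E_i=\psi_0(u_i,(v,r))$. For a resident, it follows from $\mu^2\le2(\mu-Ar)_+^2+2A^2r^2$.

Let $W$ be the set of vectors $\sqrt{q_i}$ of the near residents, so $|W|\le J'$. By Lemma A.2, each $w=\sqrt{q_i}\in W$ satisfies

$$\|w-v\|^2\le200La_i+2\|u_i-v\|^2\le2L^2A^2r^2 .$$

Define $\eta>0$ by $\eta^{-2}=2J'L^2A^2$. Then $\ln(1/\eta)=O(L)$ and $\eta^{-2}\ge2T\ge e^2$. With $\Lambda_C=\sum_{i\in C}\lambda_i$, define coordinatewise

$$\omega=v+\Big(\eta^2\sum_{w\in W}(w-v)^2+\sum_{i\in C}\frac{\lambda_i}{\Lambda_C}(u_i-v)^2\Big)^{1/2}.$$

Keeping one term under the root at a time shows that

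$$\omega\ge v,\qquad \omega\ge\eta w\quad(w\in W),\qquad \omega\ge u_i/\sqrt N\quad(i\in C).$$

Also $\|\omega-v\|^2\le r^2+\sum_{i\in C}(\lambda_i/\Lambda_C)\|u_i-v\|^2$. Hence

$$\sum_{i\in C}\lambda_i\|u_i-\omega\|^2\le4\sum_{i\in C}\lambda_iE_i.\tag{10}$$

We bound $\mathrm{KL}(p_i\|\omega^2)$ one coordinate at a time. On a given coordinate, write $\kappa=u_i/\omega$. Coordinates with $\omega=0$ also have $u_i=0$ and contribute nothing.

By (3), the coordinates with $\kappa\le\eta^{-2}$ contribute $O(L)\|u_i-\omega\|^2$ in total. By (4), each remaining coordinate contributes at most $2u_i^2\ln\kappa$. We bound these in two cases.

- Suppose $i$ is a near resident, and let $w=\sqrt{q_i}$. Then $u_i/w\ge\eta\kappa\ge\sqrt\kappa\ge e$. By (4), $2u_i^2\ln\kappa\le4\phi(u_i,w)$. The total is at most $4\,\mathrm{KL}(p_i\|q_i)\le400La_i$.
- Otherwise, use $u_i>2Tv$, which gives $u_i\le2(u_i-Tv)$, and $2\ln\kappa\le\ln N\le L^2$. The total is at most $4L^2\mu(u_i,v)^2$, which is $O(L)(E_i+a_i)$ by (9).

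Summing over $C$ and applying (10) proves the bound for the center $\omega^2$. By (1), the center $\Omega$ is at least as good. ∎

*Proof of Theorem 6.4.* Sum Lemma A.8 over the clusters and apply Theorem 6.3:

$$\mathcal R\le O(L)\sum_i\lambda_i(E_i+a_i)=O(L)\,\mathcal F\le O\big(\sqrt{\log N}\big)\,\mathcal R^* .$$

The number of scales, the size of the library and the bit length of each $Q$ are polynomial in the input length. The remaining work is one linear program, polynomially many scans, and one minimum-cost matching of prescribed size. ∎

## Appendix B Proofs of the Hardness Analysis

Throughout, $d\to\infty$. Put

$$K=\lceil d^{\nu/2}\rceil,\qquad n_0=\binom t\nu d^{-2/3},\qquad n_1=\lceil d^{1/10}\rceil,\qquad h=\lceil0.9\nu\rceil .$$

Since $\nu\ln\nu=o(\ln d)$, we have $n_0=d^{1/3+o(1)}$. Say that a set $V\subseteq[d]$ *captures* an edge if it contains at least $h$ of its vertices. Let $P_1,\dots,P_K$ be independent plants.

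**Lemma B.1.** With probability $1-o(1)$, every set of at most $n_1$ vertices captures fewer than $n_1$ edges of $H_0$, and captures edges from fewer than $n_1$ of the plants.

*Proof.* It suffices to consider sets $V$ of size exactly $n_1$. Fix one.

The vertex set of a plant meets $V$ in at least $h$ points with probability at most $(tn_1/d)^h\le d^{-0.72\nu}$. The expected number of such plants is thus at most $d^{-2}$. The expected number of captured edges of $H_0$ is at most $n_1^hd^{\nu-h}d^{-\nu/2}\le d^{-2}$.

Each count is a sum of independent indicators, so it reaches $n_1$ with probability at most $d^{-2n_1}$. A union bound over at most $d^{n_1}$ sets proves the lemma. ∎

*Proof of Theorem 7.2.* Given a hypergraph $H$, generate $P_2,\dots,P_K$ and sort the multiset of all edges of $H,P_2,\dots,P_K$. Each edge becomes a client whose distribution is uniform on its $\nu$ vertices. Run the approximation algorithm with $K$ clusters. For each output center $\Omega_k$, let $V_k$ be the set of symbols with probability at least $1/n_1$, so that $|V_k|\le n_1$.

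The test reports a plant if some $V_k$ captures at least $n_1$ edges of $H$. It runs in time $d^{O(\nu)}$. If $H=H_0$, it errs with probability $o(1)$ by Lemma B.1.

Now let $H=H_0\cup P_1$. These two edge sets are disjoint with probability $1-o(1)$. We may therefore analyze the instance formed by the multiset sum of $H_0,P_1,\dots,P_K$, which is symmetric in the plants. With probability $1-o(1)$, Lemma B.1 applies, every plant has $(1+o(1))n_0$ edges by the Chernoff bound, and $|H_0|\le K\ln d$ by Markov's inequality. In particular, there are at most $d^\nu$ clients.

For each plant, take as a center the equal mixture of the uniform distribution on its $t$ vertices and the uniform distribution on $[d]$. Its own edges pay at most $\ln(2t/\nu)\le(\ln d)/\nu$. Edges of $H_0$ pay at most $\ln d$. Thus, when the algorithm succeeds,

$$\mathcal R\le\frac{\nu}{2000}\,\mathcal R^*\le(1+o(1))\frac{Kn_0\ln d}{2000}.$$

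An edge in cluster $k$ that is not captured by $V_k$ has more than a tenth of its vertices outside $V_k$. It pays at least $0.1\ln n_1-\ln\nu\ge(0.01-o(1))\ln d$. So there are at most $(0.05+o(1))Kn_0$ such edges.

Call a plant *exposed* if some $V_k$ captures at least $n_1$ of its edges. By Lemma B.1, the sets $V_k$ together capture at most $Kn_1^2=o(Kn_0)$ edges of unexposed plants. The unexposed plants therefore contain at most $(0.05+o(1))Kn_0$ edges. Hence at least a $0.95-o(1)$ fraction of the plants is exposed.

By symmetry, the probability that $P_1$ is exposed equals the expected fraction of exposed plants. This is at least $0.9\cdot0.95-o(1)$, which exceeds $4/5$ for large $d$. Whenever $P_1$ is exposed, the test reports a plant. ∎

*Proof of Corollary 7.5.* Repetition raises any constant success probability to $0.9$. Given a constant ratio, choose a constant $\nu$ large enough for both Theorem 7.2 and Assumption 7.3.

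For the second claim, take $\nu=\lceil(\ln d)^{1-\epsilon}\rceil$. For $m\le d^\nu$ and large $d$,

$$(\ln m)^{1/2-\epsilon}\le(\ln d)^{1-2\epsilon}=o(\nu).$$

Theorem 7.2 would then contradict Assumption 7.4. ∎
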